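# SEQUENTIAL ASYMPTOTIC EQUIVALENCE OF SLOWLY VARYING GARCH(1,1) MODELS AND GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper shows that a GARCH(1,1) process with slowly varying coefficients can be converted, as it is observed, into a regression with independent standard Gaussian errors, and conversely. The innovations are Gaussian. The coefficients are nonrandom and positive, and they stay in a compact part of the region of strict stationarity, which may contain integrated models. The regression function is the image of the coefficient path under an isometric embedding of the Fisher metric. The two transformations are randomized, they use no future data after a short training period, and their error in total variation tends to zero. Sequential procedures and their risks under bounded losses therefore pass from either model to the other. For Hölder paths of exponent $s\le1$, the equivalence holds if $s>1/2$, and it fails for $s\le 1/2$ when the parameter set has an interior point. Structural breaks of vanishing size are also allowed. The result follows from a finite-sample bound for regular time series models with a time-varying vector parameter, which covers multivariate volatility as well.

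*AMS 2000 subject classifications.* Primary 62B15; secondary 62M10, 62G20, 62P20.

*Key words and phrases.* Le Cam distance, time-varying GARCH, local homogeneity, Skorokhod embedding, isometric embedding.

**1. Introduction.** This paper asks whether a series of returns with time-inhomogeneous volatility can be turned into a Gaussian regression without losing information and without looking ahead.

Financial returns are commonly written as $R_t=\sigma_t\xi_t$, with independent standard normal $\xi_t$ and a predictable volatility $\sigma_t$. Mercurio and Spokoiny (2004) proposed to treat the volatility as constant only over an *interval of homogeneity*, chosen from the data at each date. Their first step is a power transformation of the returns, designed to make the model resemble a regression with Gaussian errors. The resemblance is approximate, and it costs efficiency. Local modeling was later applied to multivariate returns [Härdle, Herwartz and Spokoiny (2003)] and to the coefficients of ARCH and GARCH processes [Dahlhaus and Subba Rao (2006); Čížek, Härdle and Spokoiny (2009)]. The leading example is

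$$R_t=\sigma_t\xi_t,\qquad \sigma_t^2=\omega_t+\alpha_tR_{t-1}^2+\beta_t\sigma_{t-1}^2,\qquad R_0=\sigma_0=0, \tag{1.1}$$

with an unknown path $\theta_t=(\omega_t,\alpha_t,\beta_t)$.

An exact meaning for such a reduction is provided by Le Cam's asymptotic equivalence; see Brown and Low (1996) and Nussbaum (1996). The closest earlier results are those of Grama and Nussbaum (1998, 2002). They showed that independent observations driven by a scalar function of smoothness above $1/2$ are equivalent to a Gaussian regression. Explicit transformations and rates for density estimation were given by Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018). For dependent data, Grama and Neumann (2006) treated stationary nonparametric autoregression, while Wang (2002) proved that GARCH is not equivalent to its diffusion limit.

Three obstacles separate these results from (1.1). First, the volatility reacts to past returns, so that the information in an observation is random. Second, the parameter is a vector, and a variance-stabilizing change of coordinates need not exist [Holland (1973)]. Third, the classical transformations use the whole sample, and a forecast computed from the transformed data is then no longer a forecast. Comparisons that respect the order of time were studied by Le Cam [(1986), Chapter 13], Greenshtein (1996) and Hirano and Porter (2023). They concern exact orderings or local parametric limits.

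We remove the three obstacles together. Let the coefficients in (1.1) be positive and stay in a compact part of the stationarity region. We show that the model is asymptotically equivalent to

$$Z_t=\Phi(\theta_t)+\zeta_t,\qquad \zeta_t\ \text{independent}\ \mathcal N(0,\mathrm{Id}_K), \tag{1.2}$$

where $\Phi$ embeds the Fisher metric isometrically in $\mathbb R^K$. The path must have small quadratic variation over intervals somewhat longer than $\sqrt n$, where $n$ is the sample size. This admits Hölder paths of exponent $s>1/2$ as well as small jumps. The transformations use no future data after a training period, whose length has only to outgrow the powers of $\log n$. To our knowledge, no Gaussian equivalent of (1.1) was known even when the order of time is ignored.

Several ingredients are borrowed. Skorokhod embedding of scores was used for equivalence by Grama and Neumann (2006), and our binary splitting follows Dubins (1968). The pilot estimate combines the minimum distance method of Yatracos (1985) with the window selection of Lepski (1990) and Mercurio and Spokoiny (2004). The map $\Phi$ comes from Nash (1956). The main new device is a multiscale reserve of Brownian path, which turns a random, matrix-valued flow of information into a constant one.

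Section 2 describes the models and the sequential Le Cam distance. Section 3 constructs the transformations, and Section 4 bounds their error. Section 5 treats GARCH and multivariate volatility, and Section 6 lists what remains open. All proofs are in Section 7.

**2. Locally parametric models.** Let $X_1,X_2,\ldots$ take values in a Polish space, and let $\Theta$ be a compact subset of an open set $O\subset\mathbb R^d$. A *path* $\theta\in\Theta^n$ is nonrandom. It is extended by $\theta_t=\theta_1$ for $t<1$ and $\theta_t=\theta_n$ for $t>n$. The model prescribes the conditional law of $X_t$ given its past as a function of $\theta_1,\ldots,\theta_t$. The resulting law is $P_\theta$. A point $a\in\Theta$ is identified with the constant path.

For a past $x=(X_1,\ldots,X_t)$, let $P^k_\theta$ be the conditional law of the next $k$ observations. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $\operatorname{osc}(\theta;I)=\max_{t,u\in I}|\theta_t-\theta_u|$. The notation $A\lesssim B$ means $A\le C(\log n)^cB$, where $C$ and $c$ depend only on the model and on the map $\Phi$ below. Throughout, $n\geq3$.

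2.1. *Regularity conditions.* We suppose that there is a $C^\infty$ field of positive definite matrices $F(a)$, $a\in O$, which plays the role of the Fisher information. For each $n$ we also require an integer $p\lesssim1$, a set of *regular* pasts, and *scores* $U_a\in\mathbb R^d$. The score is a function of the past and the next $p$ observations.

(R0) For every past, $|U_a|\lesssim1$ and $U_a$ has mean zero under $P_a^p$. Under every $P_\theta$, all pasts of length $0\le t\le2n$ are regular with probability at least $1-1/n$.

The remaining conditions must hold uniformly over regular pasts $x$ of length $t\le 2n$, paths $\theta$ and points $a,a'\in\Theta$. Put

$$h=\theta_{t+1}-a,\qquad \delta=\operatorname{osc}(\theta;(t-p,t+2p])+1/n .$$

(R1) $\big\|\sqrt{dP_\theta^p}-(1+\tfrac12\langle U_a,h\rangle)\sqrt{dP_a^p}\big\|_{L^2}\lesssim|h|^2+\delta$.

(R2) $\|P_\theta^{2p}-P_a^{2p}\|\lesssim|h|+\delta$ and $|a-a'|\lesssim\|P_a^p-P_{a'}^p\|$.

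(R3) The inverse of $\mathbf E_a(U_aU_a^\top|x)$ has norm $\lesssim1$. The score $U_a^+$ of the observations at dates $(t+p,t+2p]$ satisfies $|\mathbf E_a(U_a^+U_a^{+\top}|x)-pF(a)|\lesssim1/n$.

Thus the model is differentiable and identifiable, and it forgets its past within $p$ steps. Section 5 verifies this for (1.1).

2.2. *Transformation of the parameter.* By Nash (1956), every $C^\infty$ Riemannian manifold has a $C^\infty$ isometric embedding in a Euclidean space. Hence there is a smooth injective map $\Phi:O\to\mathbb R^K$ with

$$\Phi'(a)^\top\Phi'(a)=F(a). \tag{2.1}$$

We fix any such map. It is bi-Lipschitz on the compact set $\Theta$. The law of the observations (1.2) is denoted by $G_\theta$.

2.3. *The sequential Le Cam distance.* Consider a Markov kernel from $n$ inputs to $n$ outputs. We call it *nonanticipating from $n_0$* if, for every $t\ge n_0$, the law of the first $t$ outputs depends only on the first $t$ inputs. For a class $\mathcal C$ of paths, define

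$$\Delta_{n_0}(\mathcal C)=\max\Big\{\inf_{\mathcal K}\sup_{\theta\in\mathcal C}\|\mathcal KP_\theta-G_\theta\|,\ \inf_{\mathcal K}\sup_{\theta\in\mathcal C}\|\mathcal KG_\theta-P_\theta\|\Big\},$$

where both laws refer to the dates $1,\ldots,n$ and the infima are over such kernels. This distance is nonincreasing in $n_0$, and $\Delta_n$ is the usual Le Cam distance.

A *sequential procedure* takes a possibly randomized decision at each date $t\ge n_0$, using the observations up to $t$. Composing it with a nonanticipating kernel gives a sequential procedure in the other model. Hence, for every loss with values in $[0,1]$ that depends on the path and on all the decisions, the minimax risks of the two models differ by at most $\Delta_{n_0}$. The same holds for Bayes risks.

**3. The data transformation.** We start with the idea. The score at a pilot estimate is embedded in a Brownian motion. Under the true law, this motion acquires a drift that measures $\Phi(\theta_t)$. Every group of observations is thereby exchanged for a random amount of Brownian path, whereas (1.2) needs a fixed amount per date. Over $k$ dates the imbalance is of order $\sqrt k$. It therefore suffices to delay a fraction of order $k^{-1/2}$ of the path by $k$ dates, for every scale $k$.

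3.1. *Stocks and pieces.* A *stock* with precision matrix $C$ and signal $v\in\mathbb R^K$ is a vector with law $\mathcal N(Cv,C)$. Independent stocks are merged by addition, which adds their precisions. Conversely, if $C=\sum C_i$ with $C_i\ge0$, sufficiency allows one to split the stock into independent stocks $\mathcal N(C_iv,C_i)$ without knowing $v$.

A *piece* with unit direction $w$, length $\tau$ and signal $v$ is a scalar Brownian motion on $[0,\tau]$ with drift $\langle w,v\rangle$. Its increment multiplied by $w$ is a stock of precision $\tau ww^\top$. The piece can be regenerated from this stock by drawing a Brownian bridge.

Let $\mathcal W$ consist of the coordinate vectors of $\mathbb R^K$ and their normalized pairwise sums. Every symmetric matrix has a unique expansion $A=\sum_{w\in\mathcal W}[A]_w\,ww^\top$.

3.2. *Embedding a group of observations.* Fix a past and a point $a$, and let the next $p$ observations follow $P_a^p$. Let $\Pi$ project onto the orthogonal complement of the range of $\Phi'(a)$. With a vector $\chi$ of independent random signs, put

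$$\tilde U=\Phi'(a)F(a)^{-1}U_a+\sqrt p\,\Pi\chi .$$

Then $|\tilde U|\le B$ for some $B\lesssim1$. Let $\bar U$ be the conditional mean of $\tilde U$ given its cell in a cubic grid of mesh $n^{-2}$. Its law $\mu$ has finite support, mean zero and a covariance matrix $V$. By (R3), for large $n$ we can fix $\varepsilon$ with $1/\varepsilon\lesssim1$ such that $|\mathcal W|\,\varepsilon B\,|V^{-1}|\le1$ at every regular past.

From a scalar Brownian motion $W$ we build a martingale $M_u=\int_0^u w\,dW$ with predictable unit directions, in two phases.

*Flexible phase.* For each $w\in\mathcal W$ in turn, move in direction $w$ until the displacement is $\pm\varepsilon$. If $y$ is the point reached, put $\nu(dz)=(1+y^\top V^{-1}z)\mu(dz)$. This is a probability law with mean $y$, and its average over $y$ is $\mu$. At an irregular past, skip this phase and put $\nu=\mu$.

*Rigid phase.* If $\nu$ is a point mass, stop. Otherwise let $z$ be its lexicographically first atom, and let $\nu'$ be $\nu$ conditioned on the other atoms. Move along the segment between $z$ and the mean of $\nu'$ until an end point is hit. Stop at $z$; at the other end, repeat with $\nu'$.

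At the final time $\tau$, the point $M_\tau$ has law $\mu$. Couple the observations with $W$ so that $M_\tau=\bar U$ and the two are independent given this value. We call this the *null law*.

The *record* of the group is the path $W$ up to $\tau\wedge T$, where $T=CB^2\log n$ with a large $C$. Its *clock* is the matrix $S=\int_0^{\tau\wedge T}ww^\top du$. The *forward kernel* is the null conditional law of the record given the observations. The *backward kernel* is the null conditional law of the observations given the record. Neither depends on $\theta$.

3.3. *Adaptive choice of the pilot.* Fix a starting date $t_0$, a block length $b$ divisible by $p$, and $m\ge5b$. Put $t_j=t_0+jb$. *Block* $j$ is $(t_j,t_{j+1}]$, and it is cut into groups of $p$ dates. Let $\Lambda$ be the largest integer with $5\cdot4^\Lambda b\le m$.

Let $\Theta_n\subset\Theta$ be a $1/n$-net with $O(n^d)$ points. For a group and $a',a''\in\Theta_n$, let $A(a',a'')$ be the event $\{dP_{a'}^p>dP^p_{a''}\}$. For an interval $I$ made of groups, let $\tilde\theta_I$ minimize

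$$\max_{a',a''}\Big|\sum_{\text{groups in }I}\big\{\mathbf 1_{A(a',a'')}-P_a^p(A(a',a''))\big\}\Big| \tag{3.1}$$

over $a\in\Theta_n$. For $j\ge2$, consider the intervals $I_l=(t_{j-1}-4^lb,t_{j-1}]$ with $0\le l\le\Lambda$ and $4^l\le j-1$. The pilot $a_j$ is $\tilde\theta_{I_l}$ for the largest $l$ such that

$$|\tilde\theta_{I_l}-\tilde\theta_{I_i}|\le2\lambda_1|I_i|^{-1/2}\qquad\text{for all } i<l .$$

The initial pilot $a_0=a_1$ is specified in Section 3.5. The constant $\lambda_1\lesssim1$, and the constant $\lambda_2\lesssim1$ used next, are fixed in Lemma 7.4.

3.4. *The reserve.* Put $r=10\lambda_2\sqrt b$. A separate reserve is kept for each $w\in\mathcal W$. A *period* of level $l$ is a run of blocks $i4^l\le j<(i+1)4^l$, $i\geq0$. For $1\le l\le\Lambda$, each period owns a *bin* which holds a path of length $2^lr$.

Path deposited in block $j$ flows into the lowest unfilled bin among the periods containing $j$. It is discarded if all these bins are full. A bin of level $l$ is divided into $4^l$ segments of length $2^{-l}r$. Its $i$th segment, as far as it has been filled, is withdrawn by the $i$th block of the next period of that level.

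Each block completes its withdrawal to length exactly $r$ by simulating an *artificial* piece with signal $\Phi(a_j)$.

3.5. *The two procedures.* Let $S_j$ be the sum of the clocks in block $j$, and let $f_{j,w}$ be the total length of its flexible pieces with direction $w$. Put $D_{j,w}=[S_j-b\,\mathrm{Id}]_w$ and $\eta=\varepsilon^2/p$.

The first procedure converts $X$ into $Z$.

*Initialization.* Put $t_0=b$, $a_0=a_1=\tilde\theta_{(0,b]}$, $f_{-1,w}=\eta b$ and $D_{-1,w}=0$.

*Embedding.* For each group in block $j$, draw a record by the forward kernel with $a=a_j$. Add the drift $\langle w,\Phi(a_j)\rangle$ to its pieces.

*Pooling.* Put $\pi_{j,w}=f_{j-1,w}-D_{j-1,w}-r$. Pool $j$ consists of the rigid pieces of block $j-1$, the first $\pi_{j,w}$ units of flexible path of each direction $w$ in block $j$, and the withdrawals of block $j$. Its precision is exactly $b\,\mathrm{Id}$. Deposit the remaining flexible path, whose length is

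$$y_{j,w}=r+D_{j-1,w}+f_{j,w}-f_{j-1,w}. \tag{3.2}$$

*Output.* For $j\ge1$, merge pool $j$, split it into $b$ stocks of precision $\mathrm{Id}$, and release these as the $Z_t$ of block $j+1$. At date $n_0$, draw $Z_1,\ldots,Z_{3b}$ independently from $\mathcal N(\bar Z,\mathrm{Id})$, where $\bar Z$ is the mean of $Z_{3b+1},\ldots,Z_{n_0}$.

The second procedure converts $Z$ into $X$.

*Initialization.* Put $t_0=0$. Draw $Z_t$, $-2b<t\le0$, independently from $\mathcal N(\bar Z,\mathrm{Id})$, where $\bar Z$ is the mean of $Z_1,\ldots,Z_{n_0}$. Let $a_0=a_1$ be the point of $\Theta_n$ whose image under $\Phi$ is nearest to the mean of the $Z_t$ over $(-2b,-b]$.

*Pooling.* Merge the $Z_t$ of block $j-1$ and the withdrawals of block $j$ into one stock, of precision $b\,\mathrm{Id}+r\sum_w ww^\top$.

*Output.* For each group in block $j$, run the embedding with $a=a_j$. When a move in direction $w$ is due, split off the longest piece of that direction which the stock allows. Read it, with the drift $\langle w,\Phi(a_j)\rangle$ subtracted, until the move or the record ends. Return the unread part to the stock. Then draw the observations from the record by the backward kernel.

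*Deposit.* Split the final stock into pieces with directions $w\in\mathcal W$ and deposit them. Their lengths are

$$y_{j,w}=r-D_{j,w}. \tag{3.3}$$

If a length is negative or the stock runs out, a procedure *fails*, and it gives arbitrary outputs from then on. Both procedures are nonanticipating from $n_0$.

**4. Theoretical properties.** The departure from homogeneity is measured by the quadratic variation at mesh $m$,

$$Q_\theta(m)=\max\sum_i|\theta_{u_i'}-\theta_{u_i}|^2 .$$

The maximum is over all $u_1<u_1'\le u_2<u_2'\le\cdots$ with $u_i'-u_i\le m$.

4.1. *Accuracy of the transformations.* The main bound holds for each individual path.

THEOREM 4.1. *Let* (R0)–(R3) *and* (2.1) *hold. For all integers $1\le b\le n_0\le m\le n$ there are kernels $\mathcal K$ and $\mathcal K'$, nonanticipating from $n_0$, such that for every $\theta\in\Theta^n$,*

$$\|\mathcal KP_\theta-G_\theta\|^2+\|\mathcal K'G_\theta-P_\theta\|^2\lesssim\frac n{m^2}+Q_\theta(m)+bQ_\theta(5b)+\frac1b+\frac b{n_0}+b\operatorname{osc}(\theta;[1,n_0])^2 .$$

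4.2. *Smooth paths and change points.* Define the classes

$$\mathcal V(m,q)=\{\theta:Q_\theta(m)\le q\},\qquad\mathcal H(s,L)=\{\theta:|\theta_t-\theta_u|\le L(|t-u|/n)^s\ \text{for all } t,u\}.$$

THEOREM 4.2. *Let* (R0)–(R3) *and* (2.1) *hold. For $q\le1$ and $n_0\le m\le n$,*

$$\Delta_{n_0}(\mathcal V(m,q))^2\lesssim n/m^2+q^{1/2}+n_0^{-1/2}.$$

*For $1/2<s\le1$, with a constant that also depends on $L$,*

$$\Delta_{n_0}(\mathcal H(s,L))^2\lesssim n^{-(2s-1)/(2s+1)}+n_0^{-1/2}.$$

The exponent $(2s-1)/(2s+1)$ is the one that Ray and Schmidt-Hieber (2018) found to be exact for density estimation, where no time constraint is imposed. We do not prove that it is optimal here.

REMARK 4.1. The transformations need not know the smoothness. Put $k_n=\exp\sqrt{\log n}$ and take $m$, $n_0$ and $b$ to be the integer parts of $k_n\sqrt n$, $k_n$ and $\sqrt{k_n}$. The bound of Theorem 4.1 becomes $k_n^{-1/2}+k_n^{1/2}Q_\theta(m)$. The error therefore tends to zero whenever $Q_\theta(m)$ decays like some power of $n$.

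This covers every $\mathcal H(s,L)$ with $s>1/2$. It also covers such paths with added jumps, provided that the jumps are more than $m$ dates apart and that their squared sizes sum to $O(n^{-c})$ for some $c>0$. Sequential detection of such change points is thus a Gaussian problem.

**5. GARCH and multivariate volatility.** For the model (1.1) we take

$$O=\{(\omega,\alpha,\beta)\in(0,\infty)^3:\mathbf E\log(\alpha\xi^2+\beta)<0\}.$$

This is the strict stationarity region of Nelson (1990), restricted to positive coefficients. It contains the integrated models with $\alpha+\beta=1$, so the stationary variance may be infinite. Let $\sigma_t^2(a)$ be computed from the observed returns with the constant coefficients $a$, and put

$$F(a)=\lim_{t\to\infty}\tfrac12\mathbf E_a\big[\nabla\log\sigma_t^2(a)\,\nabla\log\sigma_t^2(a)^\top\big]. \tag{5.1}$$

THEOREM 5.1. *The limit* (5.1) *exists, and it is positive definite and $C^\infty$ on $O$. For every compact $\Theta\subset O$, the model* (1.1) *with independent standard normal $\xi_t$ satisfies* (R0)–(R3). *Hence Theorems* 4.1 *and* 4.2 *apply to it.*

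The next result shows that the exponent $1/2$ cannot be lowered, whatever differentiable regression function is used and even if the order of time is ignored.

THEOREM 5.2. *Consider* (1.1), *and let $a$ be an interior point of $\Theta$. Replace $\Phi$ in* (1.2) *by any map into a Euclidean space that is differentiable at $a$. Let $\mathcal C$ be $\mathcal H(s,L)$ with $0<s\le1/2$ and $L>0$, or $\mathcal V(m,q)$ with fixed $q>0$ and any $m$. Then $\liminf_n\Delta_n(\mathcal C)>0$.*

REMARK 5.1. Let the returns be independent vectors with laws $\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ lies in a compact set of positive definite matrices of fixed size. Take $p=1$, call every past regular, and let $U_a$ be the usual score, truncated at $C\log n$ and centered. The square root of the density is smooth in $L^2$, the family is identifiable, and its Fisher information is positive definite. By compactness, (R0)–(R3) hold.

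For one asset, $\Phi=\sqrt2\log\sigma$. For two or more assets the Fisher metric is curved [Skovgaard (1984)], so that (2.1) forces $K>d$.

**6. Conclusions and outlook.** Under the stated conditions, tracking the coefficients of a GARCH(1,1) process is the same sequential decision problem as tracking a point on a fixed submanifold of $\mathbb R^K$ in Gaussian noise. The feedback of returns into volatility and the resulting heavy tails affect only the shape of this submanifold.

Several questions remain. The coefficient path may not react to the returns, so an arbitrary predictable volatility is not covered. Neither are jumps of fixed size, the boundary $\alpha=0$, or losses that depend on the realized returns. The innovation law is assumed known. Finally, $\Phi$ is not explicit for GARCH and the logarithmic factors are large. The construction is meant for transferring theory, and we make no claim about its numerical performance.

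**7. Proofs.** We begin with two auxiliary facts. Here $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$. Recall that $\|P-Q\|\le H$ and that $H^2$ is at most the Kullback–Leibler divergence.

LEMMA 7.1. *Let $P$ and $Q$ be laws of a finite sequence. Suppose that their conditional laws at step $i$ satisfy $H^2\le\epsilon_i$, with nonrandom $\epsilon_i$, on a set of good histories. If all histories are good on an event $E$, then $\|P-Q\|\le2(\sum\epsilon_i)^{1/2}+P(E^c)$.*

PROOF. Let $Q'$ follow $Q$ at good histories and $P$ at the others. Successive conditioning shows that the Hellinger affinity of $P$ and $Q'$ is at least $1-\sum\epsilon_i/2$. Hence $\|P-Q'\|\le(\sum\epsilon_i)^{1/2}$. The laws $Q$ and $Q'$ agree on $E$, so $\|Q-Q'\|\le Q'(E^c)\le P(E^c)+\|P-Q'\|$. □

LEMMA 7.2. (i) *Under the null law, $\mathbf ES=\operatorname{Cov}\tilde U+O(1/n)$ at every past. At a regular past, each flexible piece has mean length $\varepsilon^2+O(1/n)$.*

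(ii) *At a regular past, consider two joint laws of a group and its record. In the first, the observations follow $P_\theta^p$ and the forward kernel is applied. In the second, $W$ has drift $\langle w,\Phi(\theta_{t+1})-\Phi(a)\rangle$ and the backward kernel is applied. Their Hellinger distance is $\lesssim|h|^2+\delta$.*

PROOF. We have $|M_u|\le B$, and $|M_u|^2-u$ is a martingale up to $\tau$. The conditional mean of the remaining time is therefore always at most $B^2$, and $\mathbf P(\tau>2kB^2)\le2^{-k}$. By the choice of $T$,

$$\mathbf P(\tau>T)+\mathbf E(\tau-T)_+\le n^{-4}.$$

Without truncation, the mean clock is $\operatorname{Cov}\bar U$ and the mean flexible length is $\varepsilon^2$. Since $|\tilde U-\bar U|\le\sqrt Kn^{-2}$, (i) follows.

Put $\psi=\Phi(\theta_{t+1})-\Phi(a)=\Phi'(a)h+O(|h|^2)$. We may assume $T|\psi|^2\le1$, because (ii) is trivial otherwise. The second law has density $\exp(\langle\psi,M_{\tau\wedge T}\rangle-\psi^\top S\psi/2)$ with respect to the null law. Its square root is

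$$1+\tfrac12\langle\psi,M_{\tau\wedge T}\rangle+O(T|\psi|^2).$$

Outside an event of null probability $n^{-4}$, $M_{\tau\wedge T}=\bar U$. By (2.1), $\Phi'(a)^\top\tilde U=U_a$, so that $\langle\psi,\tilde U\rangle=\langle h,U_a\rangle+O(B|h|^2)$. The $L^2$ distance of the square root from $1+\frac12\langle h,U_a\rangle$ is thus $\lesssim|h|^2+1/n$. The first law and the null law share the forward kernel, so (R1) completes the proof. □

*Notation for the proof of Theorem* 4.1. The bound is trivial unless $n$ is large, $6b\le n_0$, $bQ_\theta(5b)\le1$, and $b$ exceeds any prescribed quantity $C(\log n)^c$. We assume all this and round $b$ down to a multiple of $p$. No implied constant depends on $b$, $m$, $n_0$ or $\theta$. The index $j\ge0$ runs over the blocks that start before $n$. We may let the observations continue to the end of the last block, since this does not affect the first $n$ outputs. Put

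$$\Gamma=n/m^2+Q_\theta(m)+bQ_\theta(5b)+1/b,$$

$$\varphi_j=\Phi(\theta_{t_j+1}),\qquad o_{j,l}=\operatorname{osc}(\theta;(t_j-3\cdot4^lb,\ t_j+2b]).$$

Let $l_j$ be the largest $l\le\Lambda$ with $4^l\le\max(j-1,1)$ and $o_{j,l}^2\le1/(4^lb)$. The value $l=0$ qualifies. The accuracy of the ideal interval of homogeneity is $\rho_j=(4^{l_j}b)^{-1/2}$. It satisfies $\max(o_{j,0},1/n)\le\rho_j\le b^{-1/2}$.

For a period $I$, let $\bar\rho(I)$ be the mean of $(\rho_{i-1}+\rho_i)/2$ over $i\in I$, with $\rho_{-1}=0$. Let $I_{j,l}$ be the period of level $l$ that precedes the one containing $j$. Sums over $l$ run from $1$ to $\Lambda$, and terms with a nonexistent $I_{j,l}$ are omitted. Define

$$e_j=o_{j,0}+b^{-1/2}\sum_l2^{-l}o_{j,l}+\rho_j\Big(\rho_j+\sum_l\bar\rho(I_{j,l})\Big).$$

LEMMA 7.3. $\sum_jbe_j^2\lesssim\Gamma$.

PROOF. The intervals that define $o_{j,l}$ are disjoint when $j$ runs through a residue class modulo $5\cdot4^l$. Therefore

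$$\sum_j4^{-l}o_{j,l}^2\le5Q_\theta(5\cdot4^lb),\qquad 0\le l\le\Lambda. \tag{7.1}$$

Since $\Lambda\lesssim1$, this handles the first two terms of $e_j$. By the Cauchy–Schwarz and Jensen inequalities, the last term contributes $\lesssim\sum_jb\rho_j^4$.

The blocks with $l_j=\Lambda$ contribute $O(n/m^2)$ to this sum. The blocks with $4^{l_j+1}>\max(j-1,1)$ contribute $O(1/b)$. For every other block, $o_{j,l_j+1}^2>\rho_j^2/4$, so that $b\rho_j^4\le16\cdot4^{-l_j-1}o_{j,l_j+1}^2$. By (7.1), these blocks contribute $O(\Lambda Q_\theta(m))$. □

A *history* consists of an initial part followed by the observations and records of successive groups. The initial part is $X_1,\ldots,X_b$ for the first procedure and $a_0$ for the second. Until the last step of the proof of Theorem 4.1, we suppose that the second procedure is given genuine independent observations $Z_t\sim\mathcal N(\Phi(\theta_1),\mathrm{Id})$ for $-2b<t\le0$.

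Let $\mathbf P$ be the law of histories under which $X$ follows $P_\theta$ and the records are drawn by the forward kernels. For the second procedure, $a_0$ is independent of $X$ under $\mathbf P$.

LEMMA 7.4. *One can choose $\lambda_1,\lambda_2\lesssim1$ so that $\mathbf P(E^c)=O(1/n)$, where $E$ is the following event. All pasts are regular and, for all $j$, all $w\in\mathcal W$ and all runs $I$ of $|I|$ consecutive blocks,*

$$|a_j-\theta_{t_j+1}|\le3\lambda_1\rho_j, \tag{7.2}$$

$$|f_{j,w}-\eta b|\le\lambda_2\sqrt b,\qquad\Big|\sum_{i\in I}D_{i,w}\Big|\le\lambda_2\Big(\sqrt{b|I|}+b\sum_{i\in I}\rho_i\Big). \tag{7.3}$$

PROOF. Replace $P_a^p$ by $P_\theta^p$ in (3.1). The sums become martingales with bounded increments. By Azuma's inequality, with probability $1-O(1/n)$ they are $\lesssim\sqrt k$ for all pairs $a',a''$ and all intervals, where $k$ is the number of groups. We work on this event and on the event in (R0).

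Consider the interval $I_l$ used for block $j$, and let $a^*$ be the net point nearest to $\theta_{t_j+1}$. By (R2), the criterion at $a^*$ is $\lesssim\sqrt k+k(o_{j,l}+1/n)$. The same then holds at $\tilde\theta_{I_l}$. Taking $(a',a'')=(\tilde\theta_{I_l},a^*)$ shows that the sum over groups of $\|P^p_{a'}-P^p_{a''}\|$ obeys this bound too. The second part of (R2) gives

$$|\tilde\theta_{I_l}-\theta_{t_j+1}|\lesssim(4^lb)^{-1/2}+o_{j,l}.$$

Choose $\lambda_1$ so that the left side is at most $\lambda_1(4^lb)^{-1/2}$ for all $l\le l_j$. Then $l_j$ passes the test of Section 3.3, the selected level is at least $l_j$, and (7.2) follows. The initial pilot of the first procedure is treated in the same way. For that of the second, use Gaussian tails and the bi-Lipschitz property of $\Phi$.

Now take a group in block $j$, other than the very first group. Condition on the history before the *preceding* group. The pilot $a_j$ is known at that time. If both groups followed $P_{a_j}$ from a regular past, then Lemma 7.2(i) and (R3) would give a mean clock of

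$$p\,\Phi'(a_j)F(a_j)^{-1}\Phi'(a_j)^\top+p\,\Pi=p\,\mathrm{Id},$$

with an error $\lesssim1/n$. The clock is bounded by $T$. By (R2) and (7.2), its conditional mean under $\mathbf P$ therefore differs from $p\,\mathrm{Id}$ by $\lesssim\rho_j$.

The deviations of the clocks from these conditional means form two bounded martingale difference sequences, one for odd groups and one for even groups. The very first group contributes $\lesssim1$. Azuma's inequality and a union bound give the second part of (7.3). The first part follows in the same way by conditioning on the immediate past and using $b\rho_j\le\sqrt b$. □

Call a history that ends just before a group of block $j$ *good* if its pasts are regular, (7.2) holds up to $j$, and (7.3) holds for the blocks before $j$.

For a period $I$ of level $l\ge0$, (7.3) and either (3.2) or (3.3) give

$$\sum_{i\in I}y_{i,w}\ge4^lr-\lambda_2\big(3\cdot2^l\sqrt b+2\cdot4^lb\,\bar\rho(I)\big).$$

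Consequently,

$$\bar\rho(I)\le2^{-l}b^{-1/2}\quad\text{implies}\quad\sum_{i\in I}y_{i,w}\ge(4^l-2^{l-1})r. \tag{7.4}$$

The premise always holds for $l=0$. Thus $y_{j,w}\ge r/2$ on $E$. Since $b$ is large, we also have on good histories

$$\pi_{j,w}\ge\eta b-13\lambda_2\sqrt b\ge\eta b/2. \tag{7.5}$$

In the second procedure, the precision of the stock never falls below the positive definite matrix $\sum_wy_{j,w}ww^\top$. Hence neither procedure fails on $E$.

LEMMA 7.5. *Let the history be good at the start of block $j$. Suppose that the pieces deposited in each earlier block $i$ have signal $v_i$. Let $v_w(u)$, $0\le u\le r$, be the signal along the withdrawal of block $j$ in direction $w$. Then*

$$\frac1b\sum_w\int_0^r|v_w(u)-\varphi_j|\,du\lesssim e_j+b^{-1/2}\sum_l2^{-l}\max_{i\in I_{j,l}}|v_i-\varphi_i| .$$

PROOF. The path taken from level $l$ has length at most $2^{-l}r\lesssim2^{-l}\sqrt b$. Its signal is within $Co_{j,l}+\max_{i\in I_{j,l}}|v_i-\varphi_i|$ of $\varphi_j$. The artificial piece has a signal error $\lesssim\rho_j$, so it remains to bound its length.

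The bins of a period of level $l$ and of its subperiods have total capacity

$$\sum_{i=1}^l4^{l-i}2^ir=(4^l-2^l)r .$$

If the bin of the period is not full at its end, all deposits of the period lie in these bins, and they amount to less than this capacity. By (7.4), the bin of $I_{j,l}$ is therefore full unless $2^{-l}r\le10\lambda_2b\,\bar\rho(I_{j,l})$.

The periods $I_{j,l}$ exist for $1\le l\le l_j$. If their bins are full, they supply all of $r$ except $2^{-l_j}r=10\lambda_2b\rho_j$. The artificial length is thus at most $10\lambda_2b(\rho_j+\sum_l\bar\rho(I_{j,l}))$. □

LEMMA 7.6. *Let $\mathbf Q$ be a law of histories with the same initial law as $\mathbf P$. Suppose that in block $j$ the path $W$ has drift $\langle w,v-\Phi(a_j)\rangle$ with a predictable signal $v$, and that the observations are drawn by the backward kernel. Suppose also that $|v-\varphi_j|\le\bar e_j$ after good histories, where the $\bar e_j$ are nonrandom and $\sum_jb\bar e_j^2\lesssim\Gamma$. Then $\|\mathbf P-\mathbf Q\|+\mathbf Q(E^c)\lesssim\sqrt\Gamma$.*

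PROOF. Consider a group in block $j$ after a good history. By Girsanov's theorem, replacing $v$ by $\Phi(\theta_{t+1})$ costs a divergence of at most $T(\bar e_j+Co_{j,0})^2/2$. By Lemma 7.2(ii), the resulting law is at Hellinger distance $\lesssim\rho_j^2+o_{j,0}+1/n$ from the conditional law under $\mathbf P$. Altogether, $H^2\lesssim\bar e_j^2+e_j^2+n^{-2}$. Now apply Lemmas 7.1, 7.3 and 7.4. □

PROOF OF THEOREM 4.1. *The first procedure.* Its histories have law $\mathbf P$. We construct a law $\mathbf Q$ under which the pools, on the event $E$, coincide with independent Gaussian vectors.

Give all pieces of the records in block $j$ the signal $\varphi_j$, with one exception. If $j\ge1$ and the history is good at the start of the block, the flexible path that goes to pool $j$ gets the signal $v_j^*$ defined by

$$\Big(\sum_w\pi_{j,w}ww^\top\Big)(v_j^*-\varphi_j)=C_{j-1}(\varphi_j-\varphi_{j-1})-\sum_www^\top\int_0^r(v_w(u)-\varphi_j)\,du .$$

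Here $C_{j-1}\le b\,\mathrm{Id}$ is the precision of the rigid pieces of block $j-1$. The signal $v_j^*$ is known at the start of the block. It makes the drifts in pool $j$ add up to exactly $b\varphi_j$ on $E$.

By (7.5), the matrix on the left is at least $(\eta b/2)\mathrm{Id}$. Lemma 7.5 with $v_i=\varphi_i$ gives $|v_j^*-\varphi_j|\lesssim e_j$. Hence Lemma 7.6 applies.

Under $\mathbf Q$, remove the drifts from all pieces, including the artificial ones, and join the pieces in the order of their creation. This gives a Brownian motion $W^\circ$ run up to a bounded stopping time. Each instant is assigned to at most one pool. The assignment is predictable, because the destination of a deposit is fixed by its position in the bin. The noise of pool $j$ is

$$N_j=\int\mathbf 1\{\text{assigned to pool }j\}\,w\,dW^\circ .$$

Stop this integral when its precision is about to violate the bound $b\,\mathrm{Id}$. At the end, add a conditionally independent centered Gaussian vector that brings the precision up to $b\,\mathrm{Id}$. Neither change has any effect on $E$.

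For fixed vectors $z_j$, the modified sum $\sum_j\langle z_j,N_j\rangle$ is the terminal value of a continuous martingale with nonrandom total quadratic variation $b\sum_j|z_j|^2$. It is therefore Gaussian with that variance. So the modified $N_j$ are independent $\mathcal N(0,b\,\mathrm{Id})$.

It follows that the outputs after date $3b$ are at distance $\lesssim\sqrt\Gamma$ in total variation from independent vectors whose law in block $j+1$ is $\mathcal N(\varphi_j,\mathrm{Id})$. Replacing these means by $\Phi(\theta_t)$ costs a divergence of $O(\sum_jbo_{j,0}^2)=O(\Gamma)$.

*The second procedure.* Until a failure, the following holds conditionally on the history and on the path read so far. The stock, the stored pieces and the unused $Z_t$ are independent and Gaussian, and their precisions and signals are determined by the conditioning and by $\theta$. Indeed, merging and splitting preserve this property. So does reading a piece up to a stopping time and returning the rest, by the strong Markov property. The pilots and the backward kernels use nothing but the history and fresh randomness.

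Thus all path read or deposited in block $j$ has the signal $v_j$ of the merged stock. This signal solves

$$\Big(b\,\mathrm{Id}+r\sum_www^\top\Big)(v_j-\varphi_j)=\sum_{t_{j-1}<t\le t_j}(\Phi(\theta_t)-\varphi_j)+\sum_www^\top\int_0^r(v_w(u)-\varphi_j)\,du .$$

Let $\mathbf Q$ be the law of the histories produced in this way. After a failure in block $j$, continue them with signal $v_j$ in that block and with signal $\varphi_i$ in each later block $i$. The actual outputs can be coupled with those of $\mathbf Q$ so that they agree on $E$.

By Lemma 7.5 and induction, $|v_j-\varphi_j|\le\bar e_j$ on good histories, where for some $\lambda_3\lesssim1$,

$$\bar e_j=\lambda_3e_j+\lambda_3b^{-1/2}\sum_l2^{-l}\max_{i\in I_{j,l}}\bar e_i .$$

Each period of level $l$ serves as $I_{j,l}$ for at most $4^l$ blocks. Hence $\sum_j4^{-l}\max_{i\in I_{j,l}}\bar e_i^2\le\sum_i\bar e_i^2$, and

$$\|\bar e\|_2\le\lambda_3\|e\|_2+\lambda_3\Lambda b^{-1/2}\|\bar e\|_2 .$$

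Since $b$ is large, $\lambda_3\Lambda b^{-1/2}\le1/2$. Thus $\sum_jb\bar e_j^2\lesssim\Gamma$. By Lemma 7.6, the law of the outputs is at distance $\lesssim\sqrt\Gamma$ from $P_\theta$.

*The training period.* Each procedure draws at most $3b$ Gaussian vectors around the mean $\bar Z$ of at least $n_0/2$ others. When the latter have their exact law, the divergence from the exact joint law is

$$\tfrac12\sum_t\mathbf E|\bar Z-\Phi(\theta_t)|^2\le Cb\big(1/n_0+\operatorname{osc}(\theta;[1,n_0])^2\big).$$

Kernels do not increase total variation, so the errors add up. □

PROOF OF THEOREM 4.2. We may assume $n_0\ge25$. For $\mathcal V(m,q)$, take $b=\max(1,\lfloor(q+1/n_0)^{-1/2}\rfloor)$. Then $5b\le m$. Both $Q_\theta(5b)$ and the squared oscillation on $[1,n_0]$ are at most $q$, and the first bound follows.

On $\mathcal H(s,L)$ we have $Q_\theta(k)\le L^2(k/n)^{2s-1}$. Put $\epsilon=n^{-(2s-1)/(2s+1)}$ and $m=\lceil n^{2s/(2s+1)}\rceil$. Since $s\le1$, $m^{-1/2}\le\epsilon$, so we may replace $n_0$ by $\min(n_0,m)$. Take $b=\lfloor\min(1/\epsilon,\sqrt{n_0})\rfloor$. The first three terms in Theorem 4.1 are $O(\epsilon)$. The squared oscillation on $[1,n_0]$ is $O(1/m)$, so the last three are $O(\epsilon+n_0^{-1/2})$. □

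PROOF OF THEOREM 5.1. By the definition of $O$ and compactness, there are $\kappa\in(0,1]$ and $\gamma<1$ with $\mathbf E(\alpha\xi^2+\beta)^\kappa\le\gamma$ on $\Theta$. In particular $\beta^\kappa\le\gamma$. For every path,

$$\mathbf E(\sigma_{u+1}^{2\kappa}\,|\,\sigma_u)\le C+\gamma\sigma_u^{2\kappa}. \tag{7.6}$$

Call a past regular if all its squared returns are at most $n^{C_1}$. For large $C_1$, Markov's inequality gives the probability bound in (R0). Take $p=\lceil C_2\log n\rceil$, with $C_2$ large in terms of $C_1$ and $\Theta$.

*Forgetting.* Write $V_u=\sigma_u^2(a)$, $\dot V_u=\nabla\sigma_u^2(a)$ and $g_u=\dot V_u/V_u$. Under $P_a$,

$$V_{u+1}=\omega+(\alpha\xi_u^2+\beta)V_u,\qquad\dot V_{u+1}=z_u+\beta\dot V_u,\qquad z_u=(1,\xi_u^2V_u,V_u)^\top . \tag{7.7}$$

Since $z_u/V_{u+1}$ is bounded and $V_{u+1}\ge\beta V_u$, we have $|g_{u+1}|\le C+|g_u|$.

Run (7.7) with common innovations from two states whose values of $V$ and $|g|$ are at most $A$, where $A\geq1$. Let $Y_k$ be the distance between the two values of $(V,\dot V)$ after $k\ge1$ steps. The recursion is affine, and subadditivity of $y^\kappa$ gives $\mathbf EY_k^\kappa\le CA^2k\gamma^k$. The two values of $g$ differ by at most $C(A+k)\min(1,Y_k)$. Therefore the two values of $gg^\top$ differ in mean by at most

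$$CA^4k^3\gamma^k. \tag{7.8}$$

Put $F_k(a)=\frac12\mathbf E_ag_kg_k^\top$. Applying (7.8) to the states at dates $1$ and $2$ gives $|F_{k+1}-F_k|\le Ck^3\gamma^k$. So the limit (5.1) exists. After a regular past $x$ of length $t$, $A$ is polynomial in $n$. Hence

$$\big|\tfrac12\mathbf E_a(g_ug_u^\top|x)-F(a)\big|\le n^{-2},\qquad u>t+p. \tag{7.9}$$

*Smoothness.* For fixed innovations, $V_k$ and the entries of $\dot V_k$ are polynomials in $a$ of degree at most $k$ with nonnegative coefficients. On a compact set of positive parameters, a derivative of order $i$ of such a polynomial is at most $(Ck)^i$ times its value. Thus $\|F_k\|_{C^i}\le C_ik^{i+2}$ on any closed ball in $O$.

The bound on $F_{k+1}-F_k$ also holds on that ball. The interpolation inequality $\|f\|_{C^i}^2\le C_i\|f\|_\infty\|f\|_{C^{2i}}$ shows that $F_k$ converges in every $C^i$.

*Expansion.* Fix a regular past of length $t$, and let $t<u\le t+2p$. We have

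$$\sigma_u^2(\theta)=\sum_{i=1}^u(\omega_i+\alpha_iR_{i-1}^2)\,\beta_{i+1}\cdots\beta_u .$$

The terms with $i\le t-p$ sum to at most $n^{-2}$. For constant paths in the convex hull of $\Theta$, the same is true of their first two derivatives. The other terms are sums of monomials of degree at most $3p$ in the parameters of the dates $(t-p,t+2p]$, with nonnegative coefficients. Also, $\sigma_u^2$ is bounded away from zero. For *every* continuation of the past, it follows that

$$|\nabla\log\sigma_u^2|\le Cp,\qquad|\nabla^2\log\sigma_u^2|\le Cp^2,\qquad|\log\sigma_u^2(\theta)-\log\sigma_u^2(\theta_{t+1})|\le Cp\delta .$$

So $\ell_u=\log\{\sigma_u^2(\theta)/\sigma_u^2(a)\}$ satisfies $|\ell_u|\lesssim|h|+\delta$ and $|\ell_u-\langle g_u,h\rangle|\lesssim|h|^2+\delta$. With $\xi_u=R_u/\sigma_u(a)$, the conditional log-likelihood ratio of $P_\theta$ to $P_a$ is

$$\tfrac12\sum_u\big\{(1-e^{-\ell_u})\xi_u^2-\ell_u\big\}. \tag{7.10}$$

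Let $\bar\xi_u$ be $\min(\xi_u^2,C\log n)$ minus its mean, with a large $C$. Define $U_a=\frac12\sum_{t<u\le t+p}g_u\bar\xi_u$ if the returns up to date $t-p$ form a regular past, and $U_a=0$ otherwise. The bound on $|g_u|$ uses only those returns, so (R0) holds. Moreover, the formula applies to both $U_a$ and $U_a^+$ after a regular past.

In proving (R1), we may assume that the bound on $|\ell_u|$ is below $c/p$ for a small $c$, since the claim is trivial otherwise. Then (7.10) equals $\frac12\sum\ell_u(\xi_u^2-1)+O(\sum\ell_u^2\xi_u^2)$. Its absolute value is at most $(c/p)\sum(1+\xi_u^2)$, which has bounded exponential moments of order $4$. Expanding the exponential of half of (7.10) gives (R1). The same calculation over $2p$ dates gives the first part of (R2). The second part of (R3) follows from (7.9), because the summands of the score are martingale differences.

*Identifiability.* Put $u=t+p-1$. By (7.6), $V_{u-1}\le C_3$ with conditional $P_a$-probability at least $1/2$. Let $A_0$ be the event that, in addition, $|\xi_{u-1}|\le1$ and $|\xi_u|\le1$. On $A_0$, the quantities $V_u$, $V_{u+1}$ and $z_u$ are bounded.

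For a unit vector $e$ and given $V_{u-1}$, the function $\langle e,z_u\rangle=e_1+V_u(e_2\xi_u^2+e_3)$ is a nonzero polynomial in $(\xi_{u-1},\xi_u)$. By compactness,

$$\mathbf E_a\big(|\langle e,z_u\rangle|\mathbf 1_{A_0}\,\big|\,x\big)\ge c>0. \tag{7.11}$$

Since $z_u=\dot V_{u+1}-\beta\dot V_u$, the conditional mean of $\langle e,g_u\rangle^2+\langle e,g_{u+1}\rangle^2$ is bounded below. This proves the first part of (R3). Taking the empty past and letting $n\to\infty$ shows that $F(a)$ is positive definite.

Finally, let $V_u'=\sigma_u^2(a')$, and let $\beta'$ be the last coordinate of $a'$. Then

$$(V_{u+1}-V'_{u+1})-\beta'(V_u-V_u')=\langle a-a',z_u\rangle .$$

For $V$ in a compact subset of $(0,\infty)$, $\|\mathcal N(0,V)-\mathcal N(0,V')\|\ge c\min(1,|V-V'|)$. By (7.11), the distances between the one-step conditional laws at dates $u$ and $u+1$ have a total $P_a$-mean of at least $c|a-a'|$. Each of the two means is at most $2\|P_a^p-P_{a'}^p\|$. This proves the second part of (R2). □

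PROOF OF THEOREM 5.2. Let $a=(\omega,\alpha,\beta)$ and $\theta_t^\pm=(\omega+(\pm1)^tc/\sqrt n,\alpha,\beta)$. For small fixed $c>0$ and large $n$, these two paths and the constant path $a$ belong to $\mathcal C$. We have

$$\sigma_t^2(\theta^\pm)=\sigma_t^2(a)+\frac c{\sqrt n}(\pm1)^t\,\frac{1-(\pm\beta)^t}{1\mp\beta}.$$

The corresponding $\ell_t$ in (7.10) are uniformly $O(n^{-1/2})$. Let $\bar\sigma^2$ be the stationary solution of the first recursion in (7.7). By the contraction of this recursion and the ergodic theorem, in $P_a$-probability,

$$\tfrac12\sum_{t\le n}\ell_t^2\to v_\pm=\frac{c^2\,\mathbf E\bar\sigma^{-4}}{2(1\mp\beta)^2}.$$

By the martingale central limit theorem, (7.10) summed over $t\le n$ converges in law to $\mathcal N(-v_\pm/2,v_\pm)$. Since $\beta>0$, we have $v_+\ne v_-$. The two distances $\|P_{\theta^\pm}-P_a\|$ therefore have different limits.

In the Gaussian model, $\sum_t|\Phi(\theta_t^\pm)-\Phi(a)|^2\to c^2|\partial_\omega\Phi(a)|^2$ for both signs. So the two distances $\|G_{\theta^\pm}-G_a\|$ have the same limit. Corresponding distances in the two models differ by at most $2\Delta_n(\mathcal C)$, and the assertion follows. □
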